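\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:} }{\hspace*{\fill}$\Box$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\RQ}{\mathcal{R}_{\mathrm{QG}}}
\newcommand{\RH}{\mathcal{R}_{\mathrm{HMM}}}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{On Learning Finite-State Quantum Sources from a Single Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

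\begin{document}
\maketitle

\begin{abstract}
A learner watches one run of an unknown binary source with $k$ states, started
in an arbitrary state, and must estimate the distribution of the next $n$
symbols to expected KL-divergence $\varepsilon$. For large $k$, $n\ge k$ and
$\varepsilon\le1$, we show that the run length required for {\em quantum
generators} is $\Theta(\frac{nk^3}{\varepsilon}\log\frac n\varepsilon)$. If
also $n$ and $1/\varepsilon$ are polynomial in $k$, the length required for
hidden Markov models is $nk^{5/2+o(1)}/\varepsilon$. In this range, quantum
sources are therefore polynomially harder to learn than classical ones, with no
computational assumption. The quantum lower bound comes from a clock that keeps
the source silent until the run is about to end. The classical upper bound
comes from an inequality limiting how well any finite Markov chain, reversible
or not, can keep time.
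\end{abstract}

\section{Introduction}
Juba~\cite{juba} studied the learnability of the {\em Quantum Generators} of
Wiesner and Crutchfield~\cite{wc08}, and found that they behave like hidden
Markov models: polynomially many samples determine the $n$-symbol output
distribution approximately, while finding it is at least as hard as learning
noisy parities. His positive result uses independent samples, each obtained by
returning the system to its unknown initial state. He points out that this may
be unrealistic. An observer who cannot reset the system has a single run, and
the distribution of interest is then that of the {\em next} $n$ symbols.

We determine how far the positive result extends to such an observer, and find
that the analogy with hidden Markov models fails quantitatively. In
Section~\ref{upper} we show that a run of length $T\ge n$ of a $k$-state
Quantum Generator permits expected error $O(nk^3\log T/T)$. In
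Section~\ref{lower} we construct generators showing that this is optimal up to
a constant once $T\ge\max(Ck^{3.1},nk)$, although a generator has only
$O(k^2)$ parameters. In Section~\ref{classical} we show that no classical
construction can do the same: for $n\ge k$ and the same range of $T$, the
optimal error for hidden Markov models is $nk^{5/2}/T^{1-o(1)}$. All of these
bounds are information-theoretic, and our learners are not claimed to be
efficient.

\section{Preliminaries}
Logarithms are natural. The letters $C$ and $c$ denote positive absolute
constants, which may change between occurrences. We write $X_s^t$ for
$X_s,\ldots,X_t$, and $H$ and $I$ for Shannon entropy and mutual information.

\subsection{The source models}
All sources have binary outputs, as in~\cite{juba}.

\begin{definition}[Quantum Generator \cite{wc08}]
A {\em $k$-state Quantum Generator} consists of a unit vector
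$\psi_0\in\bbC^k$, a unitary $U$, and a labeling of the $k$ coordinates by $0$
and $1$. With $M_\sigma$ the projection onto the coordinates labeled $\sigma$,
the output begins with $x_1^m$ with probability
$\|M_{x_m}U\cdots M_{x_1}U\psi_0\|^2$. The normalization of this vector is the
state after $x_1^m$.
\end{definition}

\begin{definition}[Hidden Markov model]
A {\em $k$-state hidden Markov model} consists of an initial distribution on
$k$ states and nonnegative matrices $A_0,A_1$ whose sum is stochastic. From
state $y$, it outputs $\sigma$ and moves to $z$ with probability
$A_\sigma(y,z)$.
\end{definition}

We assume neither stationarity nor mixing in either model.

\subsection{Learning distributions from a single run}
As in~\cite{juba}, the hypothesis need not belong to the class being learned.

\begin{definition}[Single-run risk]
A {\em learner} knows $k,n,T$ and maps $X_1^T$ to a distribution $E$ on
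$\{0,1\}^n$. Its {\em error} on a source with law $P$ is
$KL\big(P(X_{T+1}^{T+n}=\cdot\mid X_1^T)\,\|\,E\big)$. The {\em risk} of a
class is the infimum over learners of the supremum over the class of the
expected error. We write $\RQ(k,n,T)$ and $\RH(k,n,T)$ for the risks of our
two classes. The {\em run length required for error $\varepsilon$} is the
least $T_0$ such that the risk is at most $\varepsilon$ for all $T\ge T_0$.
\end{definition}

For $n=1$ this is the prediction risk studied by Han, Jana and Wu~\cite{hjw21}
for Markov chains and by Han, Jiang and Wu~\cite{hjw24} for hidden Markov
models. The latter is the closest earlier work. It shows that {\em stationary}
binary hidden Markov models have risk $\Theta(k^2\log T/T)$ when $T\ge k^C$.
The upper bounds in both papers rely on stationarity.

\section{Learnability from a single run}\label{upper}
We use the form of learner in~\cite{hjw21,hjw24}: take a distribution $Q$ that
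compresses every source in the class, and average its predictions over the
suffixes of the run. Without stationarity, each suffix starts from a different
random state, and the errors cannot be added by the chain rule. We deal with
this by making the state at each time a $1/k$ share of an ensemble whose
average is maximally mixed. All such ensembles can be prepared by measuring
one reference system~\cite{hjw93}, so the entropy of that system controls all
of the suffixes together. The cost is one factor of $k$.

\begin{theorem}\label{thm-upper}
For $k\ge2$ and $T\ge\max(n,2)$, we have $\RQ(k,n,T)\le Cnk^3\log T/T$.
\end{theorem}
Appendix~\ref{upper-proof} contains the proof.

\section{Hardness of learning from a single run}\label{lower}
The lower bound in~\cite{hjw24} uses a source that is silent for a random
time, and then begins to depend on $\Omega(k^2)$ unknown parameters. If it
wakes at each time near $T$ with probability $\beta$, the same reasoning gives
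error of order $n\beta k^2\log T$. Their stationary source has
$\beta=\Theta(1/T)$. An arbitrary initial state lets us attach a clock and
increase $\beta$.

Classically, a line of $\Theta(k)$ states with geometric holding times gives
$\beta=\Theta(\sqrt k/T)$, as in~\cite[Claim~4.1]{npz}. For Quantum Generators
we use the clock of Salecker and Wigner~\cite{sw} and Peres~\cite{peres},
coupled weakly to the rest of the system, and obtain $\beta=\Theta(k/T)$. The
near-quadratic advantage of weakly measured quantum clocks is due to Woods et
al.~\cite{woods}. Here the clock and the unknown parameters must share one
unitary and one binary projective measurement, on $k$ states in total.

\begin{theorem}\label{thm-lower}
For $k\ge24$ and $T\ge\max(Ck^{3.1},nk)$,
\[
\RQ(k,n,T)\ge c\,\frac{nk^3\log T}{T}
\qquad\text{and}\qquad
\RH(k,n,T)\ge c\,\frac{nk^{5/2}\log T}{T}.
\]
If moreover $Ck^{2.1}\le n\le T/(10k)$, then every deterministic learner has
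error at least $cnk^3\log n/T$ with probability at least $4/5$ on some
$k$-state Quantum Generator.
\end{theorem}
The last statement shows that, for long blocks, the obstruction occurs on
typical runs. The construction and proof are in Appendix~\ref{lower-proof}.

\section{Separation from hidden Markov models}\label{classical}
To separate the models, we must rule out every better classical clock. The
known bounds do not do this. Aldous and Shepp~\cite{as87} and Woods et
al.~\cite{woods} bound the {\em variance} of a classical clock from below, but
a distribution with large variance can still have a narrow peak. Norris, Peres
and Zhai~\cite{npz} do bound peaks: a {\em reversible} chain first hits a given
state at time $t\ge4k+4$ with probability at most $\sqrt{2k}/t$. They also
bound $\sum_z\sup_tP^t(x,z)$ for reversible chains, in terms of the stationary
probability of $x$. For general chains their bounds are $k/t$ and $k$, and a
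periodic example of Kozma and Zeitouni, given there, shows that these orders
are attained.

We show that averaging over $k$ consecutive times recovers the square root for
every chain, up to a factor $T^{o(1)}$.

\begin{theorem}\label{thm-clock}
Let $P$ be any stochastic matrix on $k$ states, where $3\le k\le T$. For every
state $x$,
\[
\sum_z\ \max_{T/2\le t\le T}\ \frac1k\sum_{i=0}^{k-1}P^{t+i}(x,z)
\ \le\ \sqrt k\,\exp\big(C\sqrt{\log T\log\log T}\big).
\]
\end{theorem}

The proof asks how much the state reveals about a random elapsed time. We cut
a run into $K^2$ pieces. Given their endpoints, the durations of the pieces
are independent, so their uncertainty grows by a factor of $K$ when they are
added. As a result, in passing from time scale $R$ to $K^2R$, the information
about time grows essentially only by the state entropy gained between $KR$ and
$K^2R$. Two interleaved sequences of scales then share a total entropy of
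$\log k$, and one of them gets at most half. A change of measure turns this
bound on average information into a bound on peaks.

The sum in Theorem~\ref{thm-clock} takes the place of the factor $k$ lost in
Section~\ref{upper}, which gives:

\begin{theorem}\label{thm-hmm}
For $k\ge3$ and $T\ge\max(n,k)$,
\[
\RH(k,n,T)\le\frac{(n+k)k^{5/2}}{T}\exp\big(C\sqrt{\log T\log\log T}\big).
\]
\end{theorem}
Both theorems are proved in Appendix~\ref{classical-proof}. Solving the bounds
of Theorems~\ref{thm-upper}, \ref{thm-lower} and~\ref{thm-hmm} for $T$ yields
the separation. The hypotheses on $T$ hold because the relevant values are
$\Omega(nk^{5/2})$, which is $\Omega(k^{3.5})$ when $n\ge k$.

\begin{corollary}
Let $k$ be sufficiently large, $n\ge k$, and $0<\varepsilon\le1$. The run
length required for error $\varepsilon$ is
$\Theta(\frac{nk^3}{\varepsilon}\log\frac n\varepsilon)$ for $k$-state Quantum
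Generators. If $n,1/\varepsilon\le k^{O(1)}$, it is
$nk^{5/2+o(1)}/\varepsilon$ for $k$-state hidden Markov models.
\end{corollary}

\appendix

\section{Proof of learnability}\label{upper-proof}
Put $m=T+n$ and $L_x=M_{x_m}U\cdots M_{x_1}U$ for $x\in\{0,1\}^m$. Let
$P_\psi$ be the output law from the state $\psi$, and let
$P_*(x)=\|L_x\|_F^2/k$ be the law from the maximally mixed state. For a law
$P$ and a prefix $y$, we write $P(\cdot|y)$ for the conditional law of the $n$
symbols following $y$.

We use Shtarkov's distribution~\cite{shtarkov}, with a dimension count like
that of the postselection technique~\cite{ckr}.

\begin{claim}\label{universal}
There is a distribution $Q$ on $\{0,1\}^m$ such that $P_*\le\Gamma Q$ for
every $k$-state Quantum Generator, where $\Gamma=2^k(m+1)^{k^2}$.
\end{claim}
\begin{proof}
Fix one of the $2^k$ labelings. The unit vector
$v(U)=k^{-1/2}(L_x)_x\in\bigoplus_x\bbC^{k\times k}$ is a polynomial of degree
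$m$ in the $k^2$ entries of $U$. Its coefficients span a subspace of dimension
at most $(m+1)^{k^2}$ containing every $v(U)$. Let $\Pi$ project onto this
subspace, and $\Pi_x$ onto the summand $x$. Since $vv^\dagger\preceq\Pi$, we
have $P_*(x)=\|\Pi_xv\|^2\le\mathrm{tr}(\Pi_x\Pi)$, and these bounds sum to
$\mathrm{tr}\,\Pi$. Summing over labelings gives $\sum_x\sup P_*(x)\le\Gamma$.
Take $Q(x)$ proportional to $\sup P_*(x)$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-upper}}
The learner outputs $\frac1T\sum_{s=0}^{T-1}Q(\cdot|X_{T-s+1}^T)$. Since
$P_\psi\le kP_*$ for every $\psi$, these conditional laws are almost surely
defined. By convexity, the expected error is at most $\frac1T\sum_s\ell_s$,
where
\[
\ell_s=\bE\,KL\big(P_\psi(\cdot|Y_1^s)\,\|\,Q(\cdot|Y_1^s)\big),
\]
$\psi$ is the random state after $T-s$ symbols, and $Y\sim P_\psi$.

Fix $s$ and let $\rho=\bE\psi\psi^\dagger$. Define a random unit vector $\Phi$
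as follows. With probability $1/k$ it is distributed as $\psi$. Otherwise it
is drawn from an eigenbasis of the density matrix $(I-\rho)/(k-1)$, with the
eigenvalues as probabilities. Then $\bE\Phi\Phi^\dagger=I/k$, so an output
$Y\sim P_\Phi$ has marginal law $P_*$. As divergences are nonnegative,
\begin{align}
\ell_s/k&\le\bE\,KL\big(P_\Phi(\cdot|Y_1^s)\,\|\,Q(\cdot|Y_1^s)\big)\nonumber\\
&=\bE\,KL\big(P_*(\cdot|Y_1^s)\,\|\,Q(\cdot|Y_1^s)\big)
+I(\Phi;Y_{s+1}^{s+n}\mid Y_1^s).\label{split}
\end{align}
Each position belongs to at most $n$ of the blocks $s+1,\ldots,s+n$. By the
chain rule, the first terms in~(\ref{split}) sum to at most
$n\,KL(P_*\|Q)\le n\log\Gamma$.

For the second terms, start the generator maximally entangled with a
$k$-dimensional reference system. Let $S_s\in[0,\log k]$ be the expected von
Neumann entropy of the reference given $Y_1^s$. This does not depend on
$\Phi$. Measuring the reference with the operators
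$k\Pr[\Phi=\phi](\phi\phi^\dagger)^{\mathsf T}$, which sum to $I$, produces
the joint law of $(\Phi,Y)$. That measurement commutes with the generator's
operations, so it may be made last. Holevo's bound~\cite{holevo} says that a
measurement reveals at most $S(\bE\rho_V)-\bE S(\rho_V)$ nats about the label
$V$ of a state $\rho_V$, where $S$ is von Neumann entropy. Applying it
conditionally on $Y_1^s$ gives
\[
I(\Phi;Y_{s+1}^{s+n}\mid Y_1^s)\le S_s-S_{s+n}.
\]
These differences sum to at most $n\log k$. The expected error is therefore at
most $kn\log(k\Gamma)/T\le Cnk^3\log T/T$.
\end{proofof}

\section{Proof of hardness}\label{lower-proof}
Let $d=2^q$ be the largest power of two with $12d\le k$, so $d\ge2$ and
$d>k/24$. Put $w_0=\fl{T/(10k)}$. Fix an integer $w$ with
$Ck^{2.1}\le w\le w_0$, and let $g=\fl{w^{1/50}}$. The unknown parameter
$\theta$ has $d^2/4$ coordinates $\theta_{ab}$, indexed by the
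$a,b\in\{0,1\}^q$ with $a_1=0$ and $b_1=1$. They are independent and uniform
on $\{1/g,2/g,\ldots,1\}$.

\paragraph{Construction:}
We first store $\theta$ in a $d\times d$ orthogonal matrix. A square matrix of
order at most $d$ with independent, centered entries in $[-1,1]$ has norm at
most $C_1\sqrt d$ with positive probability, for an absolute constant
$C_1$~\cite[Theorem~4.4.5]{vershynin}. So for each $\theta$ we can choose
signs such that the matrix $A_{ba}=\pm\sqrt{\theta_{ab}}/(C_1\sqrt d)$ has
norm at most $1$. Then
\[
O_\theta=\begin{pmatrix}\sqrt{I-A^{\mathsf T}A}&-A^{\mathsf T}\\
A&\sqrt{I-AA^{\mathsf T}}\end{pmatrix}
\]
is orthogonal, and its $(b,a)$ entry has square $\theta_{ab}/(C_1^2d)$.

Let $D=2d$, $N=\lceil T/3\rceil$ and $\gamma=D/(200N)$. Regard $\bbC^D$ as a
{\em coin} qubit and a {\em register} of $q$ qubits, and let $\xi$ be the
all-zero basis vector. Choose an orthonormal basis $f_0,\ldots,f_{D-1}$ with
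$\xi=D^{-1/2}\sum_jf_j$. The clock is the unitary $Ff_j=e^{2\pi ij/N}f_j$.

The generator has a {\em phase} in $\{1,2,3\}$, a {\em mode} in $\{0,1\}$, and
a copy of $\bbC^D$. This uses $12d$ states, and $U$ fixes any remaining ones.
Each step advances the phase cyclically and applies one of the following
unitaries, according to the phase being entered. Here $\mathsf H$ is the
Hadamard gate.
\begin{enumerate}
\item Apply $F$ in mode $0$ and the identity in mode $1$. Then rotate the
plane spanned by $\ket{0,\xi}$ and $\ket{1,\xi}$, taking $\ket{0,\xi}$ to
$\sqrt{1-\gamma}\,\ket{0,\xi}+\sqrt\gamma\,\ket{1,\xi}$.
\item In mode $1$, rotate the coin by an angle whose squared sine is $1/(2q)$.
In mode $0$, do nothing.
\item In mode $1$ with coin $0$, shift the register qubits cyclically by one
place and apply $\mathsf H$ to the first. In mode $1$ with coin $1$, apply
$\mathsf H^{\otimes q}O_\theta$ to the register. In mode $0$, do nothing.
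\end{enumerate}
Thus $U$ is a block permutation matrix with unitary blocks, and is unitary.

\paragraph{Measurement and start state:}
In phase $1$, the label of a basis state is its mode. In phase $2$ and mode
$1$, it is the coin. In phase $3$ and mode $1$ with coin $0$, it is the first
register bit. All other labels are $0$.

We start in the basis state with mode $0$ and vector $\xi$, in one of the
three phases. The starting phase is a further unknown, uniform and independent
of $\theta$. Let $\tau$ be the time of the first output $1$. Its law does not
depend on $\theta$. At time $\tau$ the state is $\ket{1,\xi}$ in phase $1$, up
to a scalar. Let $Y$ denote the output from that state.

\paragraph{Correctness:}
We check that the source wakes at the right time, and that it then reveals
$\theta$.

\begin{claim}\label{wake}
We have $\Pr[\tau=u]\ge ck/T$ whenever $|u-T|\le w_0$. Also,
$\Pr[\tau>T]\ge4/5$ for each starting phase.
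\end{claim}
\begin{proof}
Let $v_r$ be the unnormalized vector in mode $0$ after $r$ steps of type~1
with no output $1$. Put $a_r=\langle\xi,Fv_{r-1}\rangle$ and
$\kappa=1-\sqrt{1-\gamma}\le\gamma$. Then $v_0=\xi$ and
$v_r=Fv_{r-1}-\kappa a_r\xi$. The first $1$ occurs on the $r$th such step with
probability $\gamma|a_r|^2$, so $\sum_r|a_r|^2\le1/\gamma$.

Since $D\le N$, orthogonality of characters gives
$\sum_{s=0}^{2N-1}F^s\xi\xi^\dagger F^{-s}=(2N/D)I$. Hence, for $r\le2N$,
\[
\|v_r-F^r\xi\|=\kappa\Big\|\sum_{s=1}^ra_sF^{r-s}\xi\Big\|
\le\kappa\sqrt{\frac{2N}{D\gamma}}\le\frac1{10}.
\]
In particular $\Pr[\tau>T]\ge\|v_N\|^2\ge0.81$. If $|r-N|\le N/(20D)$, then
every eigenvalue of $F^r$ is within $\pi/10$ of $1$, so
$|a_r|\ge1-\pi/10-1/10>1/2$.

For exactly one starting phase, time $u$ is a step of type~1, and it is then
the $r$th such step for $r=\lceil u/3\rceil$. If $|u-T|\le w_0$, then
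$|r-N|\le w_0\le N/(20D)$. Therefore $\Pr[\tau=u]\ge\gamma/12\ge ck/T$.
\end{proof}

\begin{claim}\label{reveal}
$I(\theta;Y_1^w)\ge ck^2\log w$.
\end{claim}
\begin{proof}
First consider the ideal process in which step~1 acts trivially on mode $1$.
Its output consists of rounds of three symbols, each beginning with the coin.
The coin flips between rounds with probability $1/(2q)$, independently of the
register. Any $q$ consecutive rounds with coin $0$ apply
$\mathsf H^{\otimes q}$ to the register and measure all of its qubits.

Divide the output into blocks of $3q+1$ rounds. Given the past, a block has
the coin sequence $0^{2q}10^q$ with probability at least $c/q^3$, and this
probability is a known function of the preceding coin. In such a block, the
first $q$ rounds leave the register in a basis state. The next $q$ leave it in
a uniformly random basis state $a$, which they reveal. The last $q$ reveal a
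string $b$ with probability $O_\theta(b,a)^2$. So for each index $(a,b)$ the
block contains an observable event whose probability given the past is
$\lambda\theta_{ab}$, where $\lambda\ge c/(d^2q^3)$ is a known function of the
past.

Average the indicator of this event, divided by $\lambda$, over the at least
$cw/q$ complete blocks. The summands minus $\theta_{ab}$ are martingale
differences, so the average has mean $\theta_{ab}$ and variance at most
\[
Cd^2q^4/w\le Cw^{-1/21}\log^4w\le1/(16g^2).
\]
By Chebyshev's inequality, rounding it recovers $\theta_{ab}$ with probability
at least $3/4$.

Now return to the actual process. Form the direct sum of the unnormalized
final states over all strings of length $w$ whose mode symbols are all $1$.
Along these strings, step~1 acts as the contraction $I-\kappa\xi\xi^\dagger$
instead of $I$. The other steps, with their outputs recorded, are isometries.
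Replacing one step at a time shows that the actual and ideal direct sums are
within $w\gamma\le1/10$ in norm. The estimator thus succeeds with probability
at least $(\sqrt{3/4}-1/10)^2>1/2$.

By independence of the coordinates and Fano's inequality,
\[
I(\theta;Y_1^w)\ge\sum_{a,b}I(\theta_{ab};Y_1^w)
\ge\frac{d^2}4\Big(\frac12\log g-\log2\Big)\ge ck^2\log w.
\]
\end{proof}

\paragraph{Hardness of learning the next block:}
Take $w=w_0$, so that $\log w\ge\frac12\log T$. The risk is nondecreasing in
$n$, and $\min(n,w)\ge n/20$, so we may assume $n\le w$.

Averaged over $\theta$ and the starting phase, the expected error of any
learner is at least the conditional information that the next block carries
about these unknowns. It is therefore at least
\[
I(\theta;X_{T+1}^{T+n}\mid X_1^T)=\sum_{t=T+1}^{T+n}I(\theta;X_t\mid X_1^{t-1}).
\]
For $1\le s\le w$, the events $\tau=t-s$ are disjoint, determined by
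$X_1^{t-1}$, and independent of $\theta$. With
$\beta=\min_{|u-T|\le w_0}\Pr[\tau=u]$, it follows that
\begin{equation}\label{embed}
I(\theta;X_t\mid X_1^{t-1})\ge\beta\sum_{s=1}^wI(\theta;Y_s\mid Y_1^{s-1})
=\beta\,I(\theta;Y_1^w).
\end{equation}
Claims~\ref{wake} and~\ref{reveal} now give the bound on $\RQ$.

For the last statement of Theorem~\ref{thm-lower}, take $w=\fl{n/2}$ instead.
Each of the events $\tau=T+1,\ldots,T+w$ leaves at least $w$ symbols of $Y$ in
the block. Hence
\[
I(\theta;X_{T+1}^{T+n}\mid X_1^T=0^T)\ge w\beta\,I(\theta;Y_1^w)
\ge cnk^3\log n/T.
\]
Whatever the learner outputs on $0^T$ has at least this error for some
$\theta$ and starting phase. That generator outputs $0^T$ with probability at
least $4/5$.

\paragraph{The classical construction:}
Use a line of $d$ states, starting at the first and advancing with probability
$p=d/T$ at each step. The output is $0$ until the source leaves the last
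state, when it is $1$. For $|u-T|\le w_0$ we have $|(u-1)p-d|\le1$, so
Stirling's formula gives
\[
\Pr[\tau=u]=p\Pr[\mathrm{Bin}(u-1,p)=d-1]\ge c\sqrt k/T.
\]
After time $\tau$, the source outputs independent blocks $(a,b,\sigma)$. The
strings $a,b\in\{0,1\}^q$ are uniform, and the bit $\sigma$ has mean
$\theta_{ab}$, or is $0$ if $(a,b)$ is not an index.

To produce a block, the source stores the prefix of $a$ output so far, using
$d-1$ states. On emitting the last bit of $a$ it draws $(b,\sigma)$, and from
then on stores only the part still to be output, using $4d-2$ states. There
are fewer than $6d\le k$ states in all. The estimator of Claim~\ref{reveal}
applies with $\lambda=1/d^2$, and~(\ref{embed}) with $w=w_0$ gives the bound
on $\RH$. This proves Theorem~\ref{thm-lower}.

\section{Proof of the classical upper bounds}\label{classical-proof}
Put
\[
\Lambda=\log T,\qquad\Delta=\sqrt{\Lambda\log\Lambda},\qquad K=e^\Delta.
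\]
The sum in Theorem~\ref{thm-clock} is at most $k\le T$, so in proving it we
may assume that $T$ exceeds any given constant. Note that $K$ grows faster
than every power of $\Lambda$, and more slowly than every positive power of
$T$. We will use the fact that an integer variable with bounded first absolute
moment has bounded entropy.

\paragraph{Adding independent durations:}
We need the following special case of an inequality of Kesten.

\begin{lemma}[Kesten \cite{kesten}]\label{kesten}
Suppose each of $j$ independent real variables lies in every closed interval
of length $\delta>0$ with probability at most $\alpha\le1/2$. Then their sum
lies in every such interval with probability at most $C\alpha/\sqrt j$.
\end{lemma}

It implies a version of the entropy power inequality at a fixed resolution.

\begin{lemma}\label{sums}
Let $A$ exceed a sufficiently large constant, and let $\delta$ be a positive
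integer. Let $V_1,\ldots,V_j$ be independent nonnegative integer variables
with means at most $e^A$, and put $h=\frac1j\sum_lH(\fl{V_l/\delta})$. If
$h\ge2\log A$, then
\[
H\big(\fl{(V_1+\cdots+V_j)/\delta}\big)\ge h+\tfrac12\log j-C\log A.
\]
\end{lemma}
\begin{proof}
Conditioning on all but one summand shows that the left side is at least
$h-\log2$. This suffices if $j<6A^2$, so assume $\nu:=j/(6A)\ge A$.

Call the intervals $[i\delta,(i+1)\delta)$ {\em cells}. Let $\iota_l$ be minus
the logarithm of the probability, under the law of $V_l$, of the cell
containing $V_l$. Separating the cases $V_l\ge e^{a/2}$ and $V_l<e^{a/2}$
gives $\Pr[\iota_l>a]\le(e^A+2)e^{-a/2}$ for $a\ge0$. Thus
$\bE(\iota_l-3A)_+\le1$, and $h\le3A+1$. With $p_l=\Pr[\iota_l\ge h-2]$, we
get
\[
\bE\iota_l\le(h-2)+3Ap_l+1.
\]
Averaging over $l$ yields $\sum_lp_l\ge2\nu$.

Let $\mathcal I$ be the random set of indices $l$ with $p_l\ge1/(6A)$ and
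$\iota_l\ge h-2$. Its size is a sum of independent indicators and has mean at
least $\nu$. By Chebyshev's inequality, $|\mathcal I|\ge\nu/2$ with
probability at least $1-4/\nu$.

Given $\mathcal I$, the $V_l$ remain independent. For $l\in\mathcal I$, each
cell then has probability at most $6Ae^{2-h}$, so each closed interval of
length $\delta$ has probability at most $\alpha=12Ae^{2-h}\le1/2$. Apply
Lemma~\ref{kesten} to these summands. Adding the others cannot increase the
largest probability of such an interval. Since conditioning reduces entropy,
the entropy in the statement is at least
\[
(1-4/\nu)\big(h+\tfrac12\log\nu-\log A-C\big).
\]
Finally, $(4/\nu)(h+\frac12\log\nu)\le C$, because $\nu\ge A$.
\end{proof}

\paragraph{Information about the elapsed time:}
For real $R\ge1$, let $\Geom(R)$ be the geometric law on $\{1,2,\ldots\}$ with
mean $R$. Its atoms have mass at most $1/R$, and its variance is at most
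$R^2$. A sum of $\Geom(R')$ many independent $\Geom(R)$ variables has law
$\Geom(R'R)$.

Let $Z_0,Z_1,\ldots$ be a chain on $k$ states, and let $N\sim\Geom(R)$ be
independent of it. Define
\[
\delta(R)=\min\big(k,\lceil\sqrt R\,\rceil\big),\qquad
\calH(R)=H(Z_N\mid Z_0),\qquad
J(R)=I\big(\fl{N/\delta(R)};Z_N\mid Z_0\big).
\]

\begin{lemma}\label{scales}
If the chain is stationary, $r\ge2$ is an integer, and $K^r\le T$, then
\[
J(K^r)+J(K^{r-1})\le\log k+C\Delta.
\]
\end{lemma}
\begin{proof}
Fix $R\ge1$ with $K^2R\le T$. Let $N\sim\Geom(K^2R)$, and write
\[
\delta=\delta(R),\qquad\delta'=\delta(K^2R),\qquad
W=\fl{N/\delta'},\qquad B=\fl{N/(KR)}.
\]
Represent $N$ as $N_1+\cdots+N_j$, with $j\sim\Geom(K^2)$ and the
$N_l\sim\Geom(R)$ all independent. The {\em skeleton} $\calS$ consists of $j$
and the states at times $0,N_1,N_1+N_2,\ldots,N$. It determines $Z_0$ and
$Z_N$, so
\begin{equation}\label{twoterms}
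J(K^2R)\le I(B;Z_N\mid Z_0)+I(W;\calS\mid B).
\end{equation}

For the first term, use another representation $N=N'+N''$, where $N'\ge0$ and
$N''\sim\Geom(KR)$ are independent. (Split off one term from a geometric sum
of $\Geom(KR)$ variables.) The difference $B-\fl{N'/(KR)}$ is nonnegative with
mean at most $2$, so $H(B\mid N')\le C$. By stationarity and the Markov
property,
\[
\calH(KR)=H(Z_N\mid Z_0,N',Z_{N'})\le H(Z_N\mid Z_0,N')
\le H(Z_N\mid Z_0,B)+C.
\]
Consequently
\begin{equation}\label{coarse}
I(B;Z_N\mid Z_0)\le\calH(K^2R)-\calH(KR)+C.
\end{equation}

For the second term, $\bE(N-jR)^2\le(KR)^2$ implies
$H(B\mid\calS)\le H(B\mid j)\le C$. Given $B$, the variable $W$ takes at most
$KR/\delta'+2$ values, and $\delta'\le2KR$. Hence
\begin{equation}\label{fine}
I(W;\calS\mid B)\le H(W\mid B)-H(W\mid\calS)+H(B\mid\calS)
\le\log\frac{KR}{\delta'}-H(W\mid\calS)+C.
\end{equation}

We next bound $H(W\mid\calS)$ from below. Given $\calS$, the $N_l$ are
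independent, and the law of each depends only on its two endpoint states. Each
has conditional mean at most $kR\le T^2$. To see this, regard a piece as a
chain that is stopped with probability $1/R$ after each step. If it visits a
state at a positive time, the number of such visits is geometric with mean at
most $R$. By the strong Markov property, this number is independent of the
path after the last visit, and hence of the final state. Now sum over the $k$
states.

We may therefore use Lemma~\ref{sums} with $A=2\Lambda$. For a skeleton $s$,
let $h(s)=\frac1j\sum_lH(\fl{N_l/\delta}\mid\calS=s)$. Call $s$ {\em sharp} if
$h(s)<2\log A$. By stationarity,
\begin{equation}\label{meanh}
\bE h(\calS)=H(\fl{N_1/\delta})-J(R)\ge\log(R/\delta)-J(R).
\end{equation}
Put $\eta=\log(K\delta/\delta')\le\log K$. For every $s$,
\[
H(W\mid\calS=s)\ge h(s)+\eta-C\log\Lambda-\tfrac12\big(\log(K^2/j)\big)_+
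-\eta_+\mathbf 1[s\text{ is sharp}].
\]
Indeed, for sharp $s$ the right side is at most $0$. Otherwise the inequality
follows from Lemma~\ref{sums}, since $W$ determines $\fl{N/\delta}$ up to
$3\delta'/\delta$ possibilities. Also, $\Pr[j\le uK^2]\le u$ for $u>0$, so
$\bE(\log(K^2/j))_+\le1$. Taking expectations and combining
(\ref{twoterms})--(\ref{meanh}), we obtain
\begin{equation}\label{recursion}
J(K^2R)-J(R)\le\calH(K^2R)-\calH(KR)+C\log\Lambda
+\eta_+\Pr[\calS\text{ is sharp}].
\end{equation}

We bound the last term in three ranges.
\begin{itemize}
\item If $K^2R\le k^2$, then $\delta'\ge K\sqrt R\ge K\delta/2$, so
$\eta\le\log2$.
\item If $R\ge Kk^2$, let $m_l$ be the largest atom of $\fl{N_l/\delta}$ given
$\calS$. Each value has prior probability at most $\delta/R$, independently of
the initial state of the piece. There are $k$ possible final states, so
$\bE[m_l\mid j]\le k\delta/R\le1/K$. By Jensen's inequality,
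$h(\calS)\ge-\log(\frac1j\sum_lm_l)$. Markov's inequality then gives
$\Pr[\calS\text{ is sharp}]\le A^2/K$, and the term is at most $1$.
\item Between these ranges the term is at most $\log K$, and there are at most
three powers of $K$.
\end{itemize}
Sum~(\ref{recursion}) over $R=1,K,\ldots,K^{r-2}$. Both differences telescope,
giving
\[
J(K^r)+J(K^{r-1})\le J(1)+J(K)+\calH(K^r)+Cr\log\Lambda+3\log K.
\]
Here $J(1)=0$, $J(K)\le\log K+1$, $\calH(K^r)\le\log k$, and
$r\log\Lambda\le(\Lambda/\Delta)\log\Lambda=\Delta$.
\end{proof}

\paragraph{From information to peaks:}
Write $G_R=\bE P^N$ for $N\sim\Geom(R)$. This is a stochastic matrix that
commutes with $P$.

\medskip
\begin{proofof}{Theorem~\ref{thm-clock}}
Choose the integer $r$ so that $R'=K^{r+1}$ lies in $(T/K^2,T/K]$. Fix $z$ and
$t\in[T/2,T]$, and put
\[
f(y)=\frac1k\sum_{i<k}P^i(y,z)\in[0,1],\qquad a=(P^tf)(x).
\]
Values $a<1/k$ contribute at most $1$ to the sum in the theorem, so suppose
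$a\ge1/k$. Let $\bbB$ be the law on paths with density $f(Z_t)/a$ relative to
the chain started at $x$. Let $\varphi(u)$ be the KL-divergence of $\bbB$ from
that chain on the first $u$ steps. Then $\varphi$ is nondecreasing and
$0\le\varphi\le\log k$.

Let $s$ be uniform on $\{0,\ldots,\fl{t/2}\}$, independent of the path, and
let $\mu$ be the law of $Z_s$ under $\bbB$. The distribution $\pi=\mu G_{R'}$
satisfies
\[
\pi=(1-1/R')\,\pi P+(1/R')\,\mu P.
\]
It is thus stationary for the $k$-state chain that follows $P$, except that at
each step it restarts from $\mu P$ with probability $1/R'$. By
Lemma~\ref{scales}, that chain has $J(R)\le\frac12\log k+C\Delta$ for some
$R\in\{K^{r-1},K^r\}$. Fix this $R$, and let $\delta=\delta(R)$.

Draw $N'\sim\Geom(R')$ and $N\sim\Geom(R)$ independently of everything else,
and put
\[
Y=Z_{s+N'},\qquad Y'=Z_{s+N'+N},\qquad W=\fl{N/\delta}.
\]
Let $\bbF$ be the law under which the path follows $\bbB$ through time $s$ and
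$P$ afterwards. Under $\bbF$, the state $Y$ has law $\pi$, and $Y'$ results
from $N$ steps of $P$. These steps can be coupled to agree with the restarting
chain, except with probability $R/R'\le1/K$. By Fano's inequality, the
conditional entropy of $Y'$ given the coupled endpoint is at most
$\log2+(\log k)/K$. It follows that
\[
I_{\bbF}(W;Y'\mid Y)\le b-1,\qquad\text{where }b=\tfrac12\log k+C\Delta\le\Lambda.
\]
This information is the mean of $\iota(Y,W,Y')$, where
\[
\iota(y,w,y')=\log\frac{\bE[P^N(y,y')\mid W=w]}{G_R(y,y')}.
\]
Its negative part has mean at most $\bE_{\bbF}e^{-\iota}\le1$. So
$\bE_{\bbF}\iota_+\le b$, and Markov's inequality gives
$\bbF[\iota\le b+1]\ge1/(b+1)$.

We transfer this to $\bbB$. Let $L=N'+N$, so that $\bE L\le2T/K$. By the chain
rule, the divergence of $\bbB$ from $\bbF$ on
$(s,N',N,Z_0,\ldots,Z_{s+L})$ is
\[
\bE[\varphi(s+L)-\varphi(s)]\le\frac{\bE L\cdot\log k}{T/4}\le\frac{8\Lambda}K.
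\]
Also $\Pr[L>t/2]\le8/K$. By Pinsker's inequality, the event
$\mathcal E=\{\iota\le b+1,\ s+L\le t\}$ satisfies
\[
\bbB[\mathcal E]\ge\frac1{\Lambda+1}-2\sqrt{\frac\Lambda K}-\frac8K\ge\frac1K.
\]
By the definition of $\bbB$, this says that
$a/K\le\bE[\mathbf 1_{\mathcal E}f(Z_t)]$ for the original chain.

To bound this expectation, condition on $s+N'=v\le t$. It becomes
\[
\sum_w\ \sum_{y,y':\,\iota(y,w,y')\le b+1}P^v(x,y)
\sum_{\substack{u\le t-v\\ \fl{u/\delta}=w}}
\Pr[N=u]\,P^u(y,y')\,(P^{t-v-u}f)(y').
\]
In the innermost sum,
$(P^{t-v-u}f)(y')\le\frac1k\sum_{i\in I_w}P^i(y',z)$, where
\[
I_w=\{i\ge0:\ t-v-(w+1)\delta<i<t-v-w\delta+k\}.
\]
The condition on $\iota$ gives
\[
\sum_{\fl{u/\delta}=w}\Pr[N=u]\,P^u(y,y')\le\frac\delta R\,e^{b+1}G_R(y,y').
\]
After substituting these two bounds, we drop the condition on $\iota$. Each
$i$ belongs to at most $3k/\delta$ of the sets $I_w$, and any such $i$ has
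$v+i<2T$. The resulting bound does not depend on $v$, and so
\[
a\le\frac{3Ke^{b+1}}R\sum_{u<2T}(P^uG_R)(x,z).
\]
Adding the right sides for the two possible values of $R$ gives a bound valid
for every $t$. Since $R\ge T/K^4$ and $P^uG_R$ is stochastic, its sum over $z$
is at most $12K^5e^{b+1}\le\sqrt k\,e^{C\Delta}$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm-hmm}}
Let $m=T+n$, and let $P_z$ be the output law of a model started at $z$. Group
the length-$m$ paths, including their outputs, by initial state and by the
number of uses of each of the $2k^2$ labeled transitions. There are at most
$\Gamma=k(m+1)^{2k^2}$ groups. Under every model, the paths in a group have
equal probability, so their maximal probabilities sum to at most $1$. Hence
$\sum_x\sup P_z(x)\le\Gamma$, and there is a distribution $Q$ with
$P_z\le\Gamma Q$ for all models and all $z$.

Fix a model. Let $\mu_t$ be the law of its state after $t$ symbols, and put
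\[
\ell_u(z)=\bE_{Y\sim P_z}KL\big(P_z(Y_u=\cdot\mid Y_1^{u-1})\,\|\,
Q(Y_u=\cdot\mid Y_1^{u-1})\big).
\]
The chain rule gives $\sum_{u\le m}\ell_u(z)\le\log\Gamma$.

The learner averages $Q(\cdot|X_{T-s+1}^T)$ over $0\le s\le T/2$. For each
$s$, the true conditional law is a mixture of the laws
$P_z(\cdot|X_{T-s+1}^T)$, weighted by the posterior of the state at time
$T-s$. By convexity in both arguments, the expected error is at most
\[
\frac2T\sum_{0\le s\le T/2}\sum_z\mu_{T-s}(z)\sum_{u=s+1}^{s+n}\ell_u(z)
=\frac2T\sum_z\sum_u\ell_u(z)
\sum_{\substack{0\le s\le T/2\\ u-n\le s<u}}\mu_{T-s}(z).
\]
The last sum runs over at most $n$ consecutive times in $[T/2,T]$. These are
covered by $\lceil n/k\rceil$ intervals of length $k$ that begin in $[T/2,T]$,
so the sum is at most
\[
(n+k)\max_{T/2\le t\le T}\frac1k\sum_{i<k}\mu_{t+i}(z).
\]
Apply Theorem~\ref{thm-clock} to $A_0+A_1$ and average over the initial state.
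The expected error is at most
$\frac2T(n+k)\sqrt k\,e^{C\Delta}\log\Gamma$. Since
$\log\Gamma\le Ck^2\log T$, the theorem follows.
\end{proofof}

\end{document}
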